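# PRoVE: Personalized Federated Learning with Any Statistical Query Learner through Probe Vector Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose *PRoVE* (Probe Vector Embeddings), a polynomial-time reduction from clustered and personalized federated learning to ordinary single-source learning. Each client's distribution is one of $K$ unknown sources, or any mixture of them. The sources are arbitrary, and the base learner is any statistical query algorithm. A client with $\widetilde O(K/\alpha^2)$ data points receives a model that the learner could have produced from unlimited data of that client, after an $\alpha$ fraction of other data is inserted. With $\widetilde O(K^{1+c}/\alpha^2)$ points, for any fixed $c>0$, the same holds with deletion in place of insertion. These sizes are independent of the number of queries, logarithmic in their precision, and nearly optimal for mixtures. No separation or initialization is needed. We obtain polynomial-time personalization for all bounded convex losses, for linear autoencoders, and for $K$ halfspaces under arbitrary input distributions, with local data logarithmic in the dimension. In contrast, we show that methods which only call a training oracle and evaluate losses can need exponentially many calls, even for two clusters.

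## 1 Introduction

Federated learning (FL) trains models on data spread over many clients (McMahan et al., 2017). When client distributions differ, one global model may serve nobody well, while each client has too little data to train its own. Personalized Federated Learning (PFL) seeks a good model for every client.

In *Clustered Federated Learning* (CFL), each client draws its data from one of $K$ unknown sources (Ghosh et al., 2020; Mansour et al., 2020; Sattler et al., 2021). A more general model lets each client have its own mixture of the sources (Marfoq et al., 2021). Both face the same circularity: good models are needed to tell clients apart, and clients must be told apart to train good models.

Bhatia et al. (2026) attack this with *CLoVE*, which embeds each client by its losses on the current models and alternates between clustering these vectors and training. The method treats the model as a black box, and in experiments it succeeds from random starts on supervised and unsupervised tasks. Its analysis covers well-separated linear regressions with Gaussian features and uses as many initial models as there are dimensions. The general question behind the method remains: *if a task can be learned efficiently from one source, can it be learned efficiently from $K$ hidden sources, when no client has enough data to learn it alone?*

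The main obstacle is precision. A learner may need losses or gradients to a tolerance $\tau$ that is inverse polynomial in the dimension. A client with $n$ points determines them only to about $1/\sqrt n$, and errors of that size can derail the learner.

In this paper we allow errors much larger than $\tau$, but we make them consistent. All answers given to the learner are $\tau$-accurate for a single distribution, which differs from the client's only by a small insertion or deletion of data. Agnostic learners tolerate insertions, and distribution-free PAC learners tolerate deletions. Like *CLoVE*, our algorithm alternates between embedding and training. Its embedding is built from the questions that the learner asks during training.

Our **contributions** are the following:

- **A general reduction.** *PRoVE* personalizes every statistical query learner with polynomial overhead and no assumption on the sources (Theorem 4.1).
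- **Nearly optimal local data.** The client needs $\widetilde O(K/\alpha^2)$ points for insertion and $\widetilde O(K^{1+c}/\alpha^2)$ for deletion. For mixtures, $\Omega(K/\alpha^2)$ are necessary (Theorem 4.2).
- **A limit of loss vectors alone.** No such reduction exists if training is an oracle that only returns models (Theorem 4.3).
- **New polynomial-time algorithms.** These cover bounded convex losses, halfspaces without a margin, and linear autoencoders, and they recover separated clusters exactly (Section 5).

## 2 Related Work

Guarantees for CFL have been tied to particular losses. *IFCA* (Ghosh et al., 2020) needs strong convexity and a warm start. Harshvardhan et al. (2022) remove the warm start by clustering locally trained models, which requires those models to be informative. For mixtures of sources, Marfoq et al. (2021) prove convergence to a stationary point. Deng and Qiao (2024) treat general concept classes, but their efficient learners take more samples than the VC dimension from some clients.

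With few points per client, efficient algorithms are known for linear regression with Gaussian or well-conditioned features (Kong et al., 2020; Su et al., 2022; Jain et al., 2023; Diakonikolas et al., 2025). For that task and hard clusters, some of them need only $\widetilde O(\sqrt K)$ points per client or fewer, which is less than we need. For mixtures on an explicit finite domain, Kleinberg and Sandler (2008), Rabani et al. (2014) and Li et al. (2015) recover the span of the sources from pairs of samples, at a cost polynomial in the domain size. We use the same two-sample identity. Our domain can be infinite, and the sources themselves are never learned.

Several other tools are borrowed. The statistical query model is due to Kearns (1998). Our potential argument follows the regularity lemma of Trevisan et al. (2009) and multicalibration (Hébert-Johnson et al., 2018), which Gopalan et al. (2022) applied to importance weights. We normalize the embedding by the change of density of Lewis (1978), computed with the iteration of Cohen and Peng (2015). Our deletion lemma is in the spirit of the dense model theorem (Reingold et al., 2008), which also uses products of tests. Hiding a target among decoys is a known way to prove oracle lower bounds (see, e.g., Dughmi and Pour, 2026).

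## 3 Embeddings-driven Federated Personalization

Let $\mathcal D_1,\dots,\mathcal D_K$, with $K\ge2$, be distributions on a space $\mathcal Z$. Each client independently draws a weight vector $w$ from an unknown law on the simplex, and holds i.i.d. points from $P=\sum_j w_j\mathcal D_j$. *Hard clusters* are the case where $w$ is always a vertex. Write $\pi_j=\mathbb E w_j$, and let $Q=\sum_j\pi_j\mathcal D_j$ be the *pooled* distribution. We write $P[u]$ for $\int u\,dP$.

A *statistical query (SQ) learner* $\mathcal A$ adaptively asks at most $T$ queries $\varphi:\mathcal Z\to[-1,1]$ and then outputs a model. It may be randomized. An answer is *$\tau$-accurate for $P'$* if it is within $\tau$ of $P'[\varphi]$. Any training method that reads data only through approximate averages of bounded losses or gradients has this form.

A *served* client contributes $n$ points. Most participants are *light* clients, which contribute two points each and are used only to estimate averages. Algorithm 1 gives the pseudocode. The parameters $R,L,n,\rho,J$ and the subroutine `Embed` are specified in Appendix A.1.

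---

**Algorithm 1: Probe Vector Embeddings (*PRoVE*)**

*Preparation*

1. Let the dictionary $\Psi$ consist of $K$ copies of the constant function $1$. Draw $r^*$ uniformly from $\{1,\dots,R\}$.
2. For rounds $r=1,\dots,r^*-1$: compute $(b,\omega)=\texttt{Embed}(\Psi)$, serve a fresh client, and append the resulting probes $\mathcal U$ to $\Psi$.
3. Freeze $(b,\omega)=\texttt{Embed}(\Psi)$ for all later clients.

*Serving a client*, given $b:\mathcal Z\to\mathbb R^K$ and $\omega:\mathcal Z\to[0,\infty)$

4. The client sends $\hat m=\frac1n\sum_i b(z_i)$ and $\hat V=\frac1n\sum_i b(z_i)b(z_i)^\top$.
5. The server forms two functions on $\mathcal Z$:
$$\hat g=\omega\langle \hat m,b\rangle,\qquad \kappa=\omega\sqrt{L/n}\,\Big(\sqrt{2\,b^\top\hat V b}+12/\sqrt K\Big).$$
6. **Option I** (insertion): $W=\hat g+\kappa$.
   **Option II** (deletion): $W=(\hat g-\kappa)\mathbf 1_Y$, where $Y=\{\hat g>0,\ \kappa\le\rho\hat g\}$.
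7. The server runs $\mathcal A$. For each query $\varphi$, it estimates $Q[W\varphi]$ and $Q[W]$ from fresh light clients and answers with their ratio, clipped to $[-1,1]$. The client receives the output model.
8. The probe set $\mathcal U$ contains $1$ and $b_1/\sqrt2,\dots,b_K/\sqrt2$. For $\varphi=1$ and for each query $\varphi$, it also contains the following.
   **Option I:** $\varphi$ itself.
   **Option II:** all products $s\,\varphi\,v_{i_1}\cdots v_{i_j}$ with $0\le j<J$, where $s=W/\hat g$ and $v=4\sqrt{L/(Kn)}\;\omega b/\hat g$ on $Y$, and both vanish off $Y$.

---

The client's embedding is the vector $\hat m$ (line 4). The server decodes it into a function $\hat g$, which plays the role of the density ratio $dP/dQ$, and a confidence width $\kappa$ (line 5). It then trains on pooled data, weighted by the upper or the lower end of the confidence band (lines 6–7). During preparation, the learner's queries become new features (line 8). Thus a query on which the embedding was misleading improves the next embedding.

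## 4 Theoretical analysis of *PRoVE*'s performance

We state the results here and give the proofs in Appendix A.

**Assumptions.** The server knows $K$, or an upper bound on it, and can sample fresh clients. The learner halts after at most $T$ queries whatever the answers. Its running time and the time to evaluate a query at a point are at most $t_{\mathcal A}$. We count real arithmetic operations and treat symmetric eigendecomposition as polynomial time.

Call a distribution $P'$ an *$\alpha$-insertion* of $P$ if $P'\ge(1-\alpha)P$, and an *$\alpha$-deletion* of $P$ if $P\ge(1-\alpha)P'$. Either condition bounds their total variation distance by $\alpha$.

**Theorem 4.1.** *Let $\alpha,\beta,\tau\in(0,\frac12]$, $c\in(0,1]$ and $G=K/(\alpha\beta\tau)$. Run the preparation phase, and then serve a fresh client with distribution $P$. There is a distribution $P'$, determined by $P$, the client's data and the frozen embedding, such that with probability at least $1-\beta$ all answers given to $\mathcal A$ are $\tau$-accurate for $P'$. Moreover:*

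*(I) Under Option I, $P'$ is an $\alpha$-insertion of $P$ and*
$$n=O\big(K\alpha^{-2}\log G\big).$$
*The number of clients and the running time are $\mathrm{poly}(T,t_{\mathcal A},G)$.*

*(II) Under Option II, $P'$ is an $\alpha$-deletion of $P$ and*
$$n=O\big(c^{-1}K^{1+c}\alpha^{-2}\log G\big).$$
*The number of clients and the running time are $\mathrm{poly}(T,t_{\mathcal A})\,G^{O(1/c)}$.*

The proof has three steps. Let $g=\omega\langle P[b],b\rangle$ be the function that a client with unlimited data would produce.

First, $P[u]$ and $Q[gu]$ agree to high precision on every probe $u$ generated while serving the client (Lemma A.3). A disagreement would raise a potential that never exceeds $K$, so it can occur in only a few rounds. The function $g$ need not be close to $dP/dQ$.

Second, $|\hat g-g|\le\kappa$ outside a set of exponentially small measure, while $Q[\kappa]=O(\sqrt{KL/n})$ (Lemma A.4). This is why the local sample size depends only logarithmically on $\tau$.

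Third, we construct $P'$. Under Option I it is essentially $P+(W-g)Q$, normalized (Lemma A.5). Under Option II that expression need not be a positive measure, so we use $(W/g)P$. The server does not know $1/g$. However, on $Y$ a short power series approximates it, and all monomials of that series are probes. For $\rho=K^{-c/2}$ there are only polynomially many of them (Lemma A.6).

Some slack $\alpha$ is unavoidable: a mixture of two point masses is a coin, and estimating its bias within $\tau$ takes $\Omega(\tau^{-2})$ flips. The next result, a standard application of Assouad's method, shows that our local sample size is nearly optimal.

**Theorem 4.2.** *For $K\ge2$ and $\varepsilon\le1/16$, there is a known population and a classification task on which every method using $n\le\lfloor K/2\rfloor/(512\varepsilon^2)$ points of the client has expected excess loss at least $2\varepsilon$.*

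That task has an efficient SQ learner for all distributions. Hence both parts of Theorem 4.1 require $n=\Omega(K/\alpha^2)$ for small $\alpha$ and $\beta\le\alpha$.

We also show that the reduction must look inside training. A *training oracle* for a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ takes any $a\in\mathbb R^{\mathcal X}$ and returns some $h\in\mathcal H$ maximizing $\langle a,h\rangle$. This is exact empirical risk minimization with arbitrary weights and labels.

**Theorem 4.3.** *For all integers $t,n\ge1$ there is a random instance with $\log_2|\mathcal H|\le3t+3$ and two equally likely hard clusters, each labeled by a member of $\mathcal H$, with the following property. Suppose an algorithm sees $s\ge1$ points in total, at most $n$ from each client, and accesses $\mathcal H$ through $q$ calls to a training oracle. Then its expected test error on each client is at least*
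$$\tfrac12-s^2\,2^{-t}-3q\,2^{-t/n}.$$

Either cluster alone is learnable from $O(t/\varepsilon)$ points with one call. The algorithm in Theorem 4.3 sees the raw data, so it can compute the loss vectors of all returned models.

## 5 Performance on Standard Learning Tasks

Let $f(\theta;z)\in[0,1]$ be a loss and $\mathcal L_P(\theta)=P[f(\theta;\cdot)]$. A model is *$\varepsilon$-optimal* for $P$ if its loss is within $\varepsilon$ of the infimum. Say that $\mathcal A$ *solves* $P'$ if, under any $\tau$-accurate answers for $P'$, it outputs an $\varepsilon$-optimal model for $P'$ with probability at least $1-\beta$.

**Corollary 5.1.** *Suppose $\mathcal A$ solves every $\varepsilon$-insertion of every client distribution. Then Option I with $\alpha=\varepsilon$ gives a fresh client a $3\varepsilon$-optimal model with probability at least $1-2\beta$. The same holds for $\varepsilon$-deletions and Option II.*

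Neither convexity nor labels are required. For example, the corollary applies to a neural network whenever gradient descent with $\tau$-accurate bounded gradients succeeds on each cluster after any $\varepsilon$ fraction of its data is removed.

**Corollary 5.2.** *In each case below, a fresh client receives an $\varepsilon$-optimal model with probability at least $1-\beta$, using $\mathrm{poly}(d,K,1/\varepsilon,1/\beta)$ clients and time. Let $\ell=\log(dK/(\varepsilon\beta))$.*

1. ***Convex losses.*** *The loss is efficiently computable and convex on a body in $\mathbb R^d$, which is given by a membership oracle and lies between known concentric balls with radius ratio $2^{\mathrm{poly}(d)}$. Then $n=O(K\varepsilon^{-2}\ell)$.*
2. ***Halfspaces.*** *Each of $K$ hard clusters has its own arbitrary distribution on $\{0,1\}^d$, labeled by its own halfspace. Then $n=O(K^{1+c}\varepsilon^{-2}\ell)$ for any fixed $c>0$.*
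3. ***Linear autoencoders.*** *The data lie in the unit ball of $\mathbb R^d$, the model is an orthogonal projection $\Pi$ of a given rank, and the loss is $\|z-\Pi z\|^2$. Then $n=O(K\varepsilon^{-2}\ell)$.*

Case 1 needs no smoothness, Lipschitz bound or condition number. For case 2, we know of no earlier algorithm that is polynomial in both $d$ and $K$ with $o(d)$ points per client.

For hard clusters, the served models make plain loss vectors sufficient for everyone else.

**Corollary 5.3.** *Assume hard clusters with all $\pi_j\ge\pi_{\min}$. Let $K'=\lceil\log(3K/\gamma)/\pi_{\min}\rceil$, and serve $K'$ clients as in Corollary 5.1 with $\beta=\gamma/(6K')$. Let $M$ further clients compute their loss vectors on the $K'$ models, each from at least $\log(6MK'/\gamma)/(2\varepsilon^2)$ points. With probability at least $1-\gamma$:*

1. *Each client's lowest-loss model is $5\varepsilon$-optimal for it.*
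2. *If no model is $7\varepsilon$-optimal for two different clusters, then two clients share a cluster exactly when their loss vectors are within $2\varepsilon$ in every coordinate.*

## 6 Conclusion

We showed that learning from $K$ hidden sources reduces in polynomial time to learning from one, for every SQ learner that tolerates a small insertion or deletion of data. A served client needs about as many points as a $K$-parameter problem requires. The proof leaves open whether the factor $K^c$ under deletion is necessary, and whether a reduction of this generality can use $o(K)$ points for hard clusters, where Theorem 4.2 does not apply.

## Impact Statement

This work is theoretical. Client messages in *PRoVE* depend on local data, and we claim no privacy guarantee for them.

## References

- Audibert, Munos, Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
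- Bhatia, Papadis, Kodialam, Lakshman, Chakrabarty. CLoVE: Personalized federated learning through clustering of loss vector embeddings. *ICML*, 2026. arXiv:2506.22427.
- Blum, Frieze, Kannan, Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- Cohen, Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- Deng, Qiao. Collaborative learning with different labeling functions. arXiv:2402.10445, 2024.
- Diakonikolas, Kane, Karmalkar, Liu, Pittas. Batch list-decodable linear regression via higher moments. arXiv:2503.09802, 2025.
- Dughmi, Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.
- Feldman, Guzmán, Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017. arXiv:1512.09170.
- Ghosh, Chung, Yin, Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.
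- Gopalan, Reingold, Sharan, Wieder. Multicalibrated partitions for importance weights. *ALT*, 2022.
- Harshvardhan, Ghosh, Mazumdar. An improved algorithm for clustered federated learning. arXiv:2210.11538, 2022.
- Hébert-Johnson, Kim, Reingold, Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- Jain, Sen, Kong, Das, Orlitsky. Linear regression using heterogeneous data batches. arXiv:2309.01973, 2023.
- Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- Kleinberg, Sandler. Using mixture models for collaborative filtering. *JCSS*, 2008.
- Kong, Somani, Song, Kakade, Oh. Meta-learning for mixed linear regression. *ICML*, 2020.
- Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.
- Li, Rabani, Schulman, Swamy. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.
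- Mansour, Mohri, Ro, Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619, 2020.
- Marfoq, Neglia, Bellet, Kameni, Vidal. Federated multi-task learning under a mixture of distributions. *NeurIPS*, 2021.
- McMahan, Moore, Ramage, Hampson, Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- Rabani, Schulman, Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.
- Reingold, Trevisan, Tulsiani, Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.
- Sattler, Müller, Samek. Clustered federated learning: Model-agnostic distributed multitask optimization under privacy constraints. *IEEE TNNLS*, 2021.
- Su, Xu, Yang. Global convergence of federated learning for mixed regression. *NeurIPS*, 2022.
- Trevisan, Tulsiani, Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

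## A Theoretical analysis

### A.1 Background

Norms are Euclidean or operator norms unless marked. We replace $\tau$ by $\min(\tau,\alpha)$ and discard sources with $\pi_j=0$.

**Parameters.** Under Option I, set $\rho=B=1$. Under Option II, set
$$\rho=K^{-c/2},\qquad J=\Big\lceil\frac{\log(200K/\tau)}{\log(1/\rho)}\Big\rceil,\qquad B=K^J\le K(200K/\tau)^{2/c}.$$
In both cases, set
$$\eta=\frac{\tau}{160B},\qquad L=\Big\lceil\log\frac{40K}{\beta\eta}\Big\rceil,\qquad n=\Big\lceil\frac{108^2KL}{\alpha^2\rho^2}\Big\rceil,$$
$$R=\Big\lceil\Big(\frac{35K^2}{\beta\eta}\Big)^2\Big\rceil,\qquad D_*=K+R\big(K+1+(T+1)B\big),\qquad \lambda=\Big(\frac{\beta\eta}{40KD_*}\Big)^2.$$
This $n$ has the order stated in Theorem 4.1. Each query yields at most $B$ probes, so the dictionary size $D$ always satisfies $K\le D\le D_*$.

**The embedding.** For a dictionary $\Psi:\mathcal Z\to[-1,1]^D$, define
$$\mu_P=P[\Psi],\qquad S=Q[\Psi\Psi^\top]+I,\qquad \Gamma=\mathbb E\,\mu_P\mu_P^\top .$$
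The matrix $\Gamma$ has rank at most $K$. It equals $\mathbb E\,\Psi(z)\Psi(z')^\top$, where $z,z'$ are the two points of a light client.

---

**Algorithm 2: `Embed`$(\Psi)$.** All matrix estimates are symmetric, with target error $\lambda/10$ in operator norm.

1. Obtain estimates $\hat S$ and $\hat\Gamma$. Let $U\in\mathbb R^{D\times K}$ hold the top $K$ orthonormal eigenvectors of $\hat\Gamma$. Put $\delta=U^\top\hat S^{-1}\Psi$.
2. For $M\succ0$, write $\omega_M=(\delta^\top M^{-1}\delta)^{1/2}$ and $F(M)=Q[\delta\delta^\top/\omega_M]+\lambda I$, with $0/0=0$. Set $M_0=I$. For $i=0,\dots,i_*=\lceil\log_2(4\log(4D/\lambda))\rceil$, let $M_{i+1}$ be an estimate of $F(M_i)$.
3. With $M=M_{i_*}$ and $N=M_{i_*+1}$, return $\omega=\omega_M$ and $b=N^{-1/2}\delta/\omega$.

---

**Conventions.** The scalar estimates in line 7 of Algorithm 1 have target error $\tau/20$. We analyze an idealized run in which any estimate that misses its target is replaced by the exact value. The proof of Theorem 4.1 removes this idealization.

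We also imagine that the loop runs for all $R$ rounds. Serving a fresh client with the frozen embedding then has the same law as round $r^*$.

### A.2 Results

We first show that the embedding is bounded and that its weight $\omega$ is small on average.

**Lemma A.1.** *Let $H=Q[\delta\delta^\top/\omega]$. Then $0\preceq N-H\preceq1.1\lambda I$, and*
$$\|b\|^2\le2,\qquad Q[\omega\,bb^\top]\preceq I,\qquad Q[\omega]\le2K .$$
*Also $\omega\le3\sqrt{D/\lambda}$, and each integrand in step 2 of Algorithm 2 has norm at most $6D$.*

*Proof.* Since $S\succeq I$, we have $\|\hat S^{-1}\|\le2$ and $\|\delta\|\le2\sqrt D$. Since $F(M_i)\succeq\lambda I$,
$$0.9F(M_i)\preceq M_{i+1}\preceq1.1F(M_i).$$
If $\|M_i\|\le9D$, the integrand has norm at most $\|\delta\|\|M_i\|^{1/2}\le6D$, so $\|M_{i+1}\|\le9D$. Induction gives the bound on the integrands. The bound on $\omega$ follows from $M\succeq0.9\lambda I$.

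Let $\operatorname{dist}(A,A')$ be the least $x\ge0$ with $e^{-x}A\preceq A'\preceq e^xA$. This is a metric on positive definite matrices. At distance $x$, the functions $\omega_A$ and $\omega_{A'}$ are within a factor $e^{x/2}$, so $\operatorname{dist}(F(A),F(A'))\le x/2$.

Put $x_i=\operatorname{dist}(M_i,M_{i+1})$. Each estimate is at distance at most $0.11$ from its exact value, so $x_{i+1}\le x_i/2+0.22$. Also $x_0\le\log(4D/\lambda)$. Hence $x_{i_*}\le0.25+0.44<\log2$. It follows that $\frac12\le\|b\|^2\le2$ wherever $\delta\ne0$.

Finally, $N$ is within $\lambda/10$ of $H+\lambda I$, which gives the bounds on $N-H$. Therefore $Q[\omega bb^\top]=N^{-1/2}HN^{-1/2}\preceq I$, and $Q[\omega]\le2Q[\omega\|b\|^2]\le2K$. ∎

On $Y$ we have $\hat g\ge\kappa\ge12\,\omega\sqrt{L/(Kn)}$, so $\|v\|\le1$ and $0\le s\le1$. Thus every probe takes values in $[-1,1]$, as the next call to `Embed` requires.

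For a given dictionary, define the ridge fit and its residual by
$$h_P=\mu_P^\top S^{-1}\Psi,\qquad \operatorname{res}_P(u)=P[u]-Q[h_Pu].$$
Both are linear in $P$. For round $r$, let $\Delta_r=\max_{u\in\mathcal U}|\operatorname{res}_P(u)|$, using that round's dictionary, client and new probes.

**Lemma A.2.** $\ \frac1R\sum_{r=1}^R\mathbb E\Delta_r\le K\sqrt{2/R}$.

*Proof.* Define
$$\mathcal E_j=\max_{x\in\mathbb R^D}\Big\{2\mathcal D_j[\langle x,\Psi\rangle]-Q[\langle x,\Psi\rangle^2]-\|x\|^2\Big\},\qquad \mathcal E=\sum_j\pi_j\mathcal E_j .$$
The maximizer satisfies $\langle x,\Psi\rangle=h_{\mathcal D_j}$. Every bounded $h$ has $Q[h^2]\ge\pi_j\mathcal D_j[h]^2$, so $\mathcal E_j\le\max_y(2y-\pi_jy^2)=1/\pi_j$. Thus $0\le\mathcal E\le K$.

Append a probe $u$ with coefficient $y$ to the maximizer. The objective changes by
$$2y\operatorname{res}_{\mathcal D_j}(u)-y^2\big(Q[u^2]+1\big).$$
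For $y=\operatorname{res}_{\mathcal D_j}(u)/2$ this is at least $\operatorname{res}_{\mathcal D_j}(u)^2/2$. Appending further probes cannot decrease the maximum. So if $\mathcal E^{(r)}$ is the potential at the start of round $r$, every probe $u$ of that round satisfies
$$\sum_j\pi_j\operatorname{res}_{\mathcal D_j}(u)^2\le2\big(\mathcal E^{(r+1)}-\mathcal E^{(r)}\big).$$

Let $w$ be the weight vector of the round's client and $\Lambda_r=\sum_jw_j/\pi_j$, so that $\mathbb E\Lambda_r\le K$. By convexity, $\operatorname{res}_P(u)^2\le\sum_jw_j\operatorname{res}_{\mathcal D_j}(u)^2$. Since $w_j\le\Lambda_r\pi_j$,
$$\Delta_r^2\le2\Lambda_r\big(\mathcal E^{(r+1)}-\mathcal E^{(r)}\big).$$
This holds for every outcome, however the probes depend on the client. The increments sum to at most $K$. Cauchy–Schwarz over the round and the randomness completes the proof. ∎

Recall that $g=\omega\langle m,b\rangle$, where $m=P[b]$. We next show that $g$ predicts all new probes.

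**Lemma A.3.** *In round $r^*$, with probability at least $1-\beta/4$,*
$$|P[u]-Q[gu]|\le\eta\quad\text{for all }u\in\mathcal U.\tag{1}$$

*Proof.* Fix a round $r$ and its embedding. Put $a_P=U^\top\mu_P$, $\Pi=I-UU^\top$ and $\epsilon_P=\sup_z|h_P-\langle a_P,\delta\rangle|$. Then
$$h_P-\langle a_P,\delta\rangle=\mu_P^\top(S^{-1}-\hat S^{-1})\Psi+\mu_P^\top\Pi\hat S^{-1}\Psi,$$
so $\epsilon_P\le\lambda D/5+2\sqrt D\,\|\Pi\mu_P\|$.

By Weyl's inequality, all eigenvalues of $\hat\Gamma$ after the $K$-th are at most $\lambda/10$. Hence $\Pi\Gamma\Pi$ has norm at most $\lambda/5$. Its rank is at most $K$, so $\mathbb E\|\Pi\mu_P\|^2\le K\lambda/5$ for the fresh client. Since $K\le D$, we obtain $\mathbb E\epsilon_P\le2D\sqrt\lambda$.

Next, $g-\langle a_P,\delta\rangle=\omega\langle x,b\rangle$, where $x=m-N^{1/2}a_P$. Since $Q[\langle a_P,\delta\rangle b]=N^{-1/2}Ha_P$,
$$x=\operatorname{res}_P(b)+Q\big[(h_P-\langle a_P,\delta\rangle)\,b\big]-N^{-1/2}(N-H)a_P .$$
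The first term has norm at most $\sqrt{2K}\Delta_r$, because each $b_i/\sqrt2$ is a probe. The second has norm at most $\sqrt2\epsilon_P$. For the third, $0\preceq N-H\preceq N$ gives the bound $\|N-H\|^{1/2}\|a_P\|\le\sqrt{1.1\lambda D}$.

By Cauchy–Schwarz and Lemma A.1, $Q[\omega|\langle x,b\rangle|]\le\sqrt{2K}\|x\|$. Therefore
$$\max_{u\in\mathcal U}|P[u]-Q[gu]|\le\Delta_r+\epsilon_P+\sqrt{2K}\|x\|\le3K\Delta_r+2K\epsilon_P+2D\sqrt\lambda .$$
By Lemma A.2, the expectation of this bound in round $r^*$ is at most
$$3K^2\sqrt{2/R}+5KD_*\sqrt\lambda\le\beta\eta/4.$$
Markov's inequality gives the claim. ∎

We now account for the client's finite sample. We use the empirical Bernstein inequality (Audibert et al., 2009, Theorem 1). For $n$ i.i.d. variables in an interval of length $l$, with empirical variance $\hat\sigma^2$ (normalized by $n$), it states that the empirical mean has error at most $\sqrt{2\hat\sigma^2L/n}+3lL/n$ with probability at least $1-3e^{-L}$.

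**Lemma A.4.** *We always have $Q[\kappa]\le\alpha\rho/4$. Let $X=\{z:|\hat g(z)-g(z)|>\kappa(z)\}$. With probability at least $1-\beta/4$,*
$$P[\mathbf 1_X]+Q[\omega\mathbf 1_X]\le\eta\qquad\text{and}\qquad\|\hat m-m\|\le4\sqrt{L/n}.\tag{2}$$

*Proof.* Lemma A.1 gives $Q[\omega\,b^\top\hat Vb]\le\operatorname{tr}\hat V\le2$. By Cauchy–Schwarz,
$$Q[\kappa]\le\sqrt{L/n}\,\big(\sqrt{8K}+24\sqrt K\big)\le27\sqrt{KL/n}\le\alpha\rho/4 .$$

Condition on $P$ and the embedding, and fix $z$. The variables $\langle b(z_i),b(z)\rangle$ are i.i.d. in $[-2,2]$, and their empirical variance is at most $b(z)^\top\hat Vb(z)$. Since $n\ge KL$, we have $12L/n\le12\sqrt{L/(Kn)}$. Hence $\Pr(z\in X)\le3e^{-L}$. By Fubini's theorem and Markov's inequality, the first part of (2) fails with probability at most $3(1+2K)e^{-L}/\eta$.

We have $\mathbb E\|\hat m-m\|\le\sqrt{2/n}$, and changing one point moves this norm by at most $2\sqrt2/n$. By McDiarmid's inequality, the second part of (2) fails with probability at most $e^{-L}$. The two failure probabilities sum to at most $10Ke^{-L}/\eta\le\beta/4$. ∎

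Since $|g|,|\hat g|\le2\omega$, we also have the pointwise bound
$$|\hat g-g|\le\kappa+4\omega\mathbf 1_X.\tag{3}$$

The next two lemmas construct a measure $\nu$ such that, for $\varphi=1$ and for every query $\varphi$ of the run,
$$|\nu[\varphi]-Q[W\varphi]|\le\tau/20.\tag{4}$$

**Lemma A.5.** *Under Option I, let $\nu=P+(W-g)_+Q$. If (1) and (2) hold, then (4) holds and $1\le\nu[1]\le1+\alpha$.*

*Proof.* We have
$$\nu[\varphi]-Q[W\varphi]=P[\varphi]-Q[g\varphi]+Q[(g-W)_+\varphi].$$
Since $(g-W)_+\le4\omega\mathbf 1_X$, this is at most $5\eta\le\tau/20$ in absolute value. By (3), $Q[(W-g)_+]\le2Q[\kappa]+4\eta\le\alpha$. ∎

**Lemma A.6.** *Under Option II, let $\nu=\mathbf 1_{Y\setminus X}(W/g)P$. Then $0\le\nu\le P$. If (1) and (2) hold, then (4) holds and $\nu[1]\ge1-\alpha$.*

*Proof.* On $Y\setminus X$ we have $g\ge\hat g-\kappa=W>0$. So $\nu$ is well defined and $0\le\nu\le P$.

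Put $\xi=\frac14\sqrt{Kn/L}\,(\hat m-m)$ and $y=\langle\xi,v\rangle$. On $Y$, we have $y=1-g/\hat g$. By (2), $\|\xi\|_1\le K$. Thus $|y|\le K$ everywhere, and $|y|\le\kappa/\hat g\le\rho$ on $Y\setminus X$. Define
$$p=s\sum_{j=0}^{J-1}y^j,\qquad\text{so that}\qquad |p|\le B,\qquad gp=W(1-y^J).$$

We compare $\nu[\varphi]$ with $Q[W\varphi]$ in three steps. First, $W/g-p=(W/g)y^J$ on $Y\setminus X$, and $p$ vanishes off $Y$. So
$$|\nu[\varphi]-P[p\varphi]|\le\rho^J+B\,P[\mathbf 1_X]\le\rho^J+B\eta .$$

Second, expanding the powers of $\langle\xi,v\rangle$ writes $p\varphi$ as a linear combination of probes. The absolute values of the coefficients sum to at most $\sum_{j<J}\|\xi\|_1^j\le B$. By (1),
$$|P[p\varphi]-Q[gp\varphi]|\le B\eta .$$

Third, $0\le W\le2\omega$ and $Q[\omega]\le2K$, so
$$|Q[gp\varphi]-Q[W\varphi]|\le Q\big[W|y|^J\big]\le4K\rho^J+2B\eta .$$
The three errors sum to at most $5K\rho^J+4B\eta\le\tau/40+\tau/40$. This proves (4).

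For the mass, note that $W\ge\hat g-\kappa/\rho$ everywhere. On $Y$ this holds because $\rho\le1$, and off $Y$ the right side is nonpositive. Now use (3), and (1) with $u=1$:
$$Q[W]\ge Q[g]-Q[\kappa]-4\eta-Q[\kappa]/\rho\ge1-5\eta-\alpha/2 .$$
By (4) and $\tau\le\alpha$, we get $\nu[1]\ge1-\alpha$. ∎

**Proof of Theorem 4.1.** Let $P'=\nu/\nu[1]$ if this is an $\alpha$-insertion (Option I) or an $\alpha$-deletion (Option II) of $P$. Otherwise let $P'=P$. The measure $\nu$ depends only on $P$, the client's data and the embedding, so the same is true of $P'$.

In the idealized run, (1) and (2) hold together with probability at least $1-\beta/2$. On this event, Lemma A.5 or A.6 shows that $P'=\nu/\nu[1]$ and $\nu[1]\ge\frac12$. By (4), the numerator $x_\varphi$ and denominator $x_1$ used in line 7 are within $\tau/10$ of $\nu[\varphi]$ and $\nu[1]$. Hence
$$\Big|\frac{x_\varphi}{x_1}-P'[\varphi]\Big|=\frac{|x_\varphi-x_1P'[\varphi]|}{x_1}\le\frac{\tau/5}{0.45}<\tau .$$
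Clipping does not increase this error.

It remains to implement the estimates. Each scalar or matrix entry is the mean of a function of one or two points of a light client. That function is fixed before the clients are drawn. By Lemma A.1 and $|W|\le17\omega$, its range is $\mathrm{poly}(D_*,1/\lambda)$. Entrywise error $\lambda/(10D_*)$ suffices, and there are $\mathrm{poly}(D_*,1/\lambda)$ entries in total.

By Hoeffding's inequality and a union bound, $\mathrm{poly}(D_*,1/\lambda)$ light clients make all estimates meet their targets with probability at least $1-\beta/4$. The real and idealized runs then coincide. Outside this event, the server may abort if an operation is undefined. The total failure probability is below $\beta$.

To evaluate the dictionary at a point, compute its coordinates in order of creation and store them. This takes $\mathrm{poly}(D_*)\,t_{\mathcal A}$ operations. Finally, $D_*$ and $1/\lambda$ are $\mathrm{poly}(T,G)$ under Option I and $\mathrm{poly}(T)\,G^{O(1/c)}$ under Option II. ∎

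**Proof of Corollary 5.1.** Consider the oracle that relays the server's answer if it is $\tau$-accurate for $P'$, and returns $P'[\varphi]$ otherwise. The distribution $P'$ is fixed before $\mathcal A$ draws its random bits. So with this oracle, $\mathcal A$ outputs an $\varepsilon$-optimal model for $P'$ with probability at least $1-\beta$. By Theorem 4.1, the real run differs with probability at most $\beta$. Since $|\mathcal L_P-\mathcal L_{P'}|\le\varepsilon$ for every model, the output is $3\varepsilon$-optimal for $P$. ∎

**Proof of Corollary 5.2.** In each case we give a learner, apply Corollary 5.1, and rescale $\varepsilon$ and $\beta$. A constant success probability is raised to $1-\beta$ by $O(\log(1/\beta))$ repetitions, with one more query per run to compare losses.

1. Feldman et al. (2017) give an SQ algorithm that $\varepsilon$-minimizes any convex loss bounded by $1$, under every distribution, with probability at least $2/3$. It uses $\mathrm{poly}(d,1/\varepsilon)$ queries of tolerance $\Omega(\varepsilon/d)$. Its time is polynomial in $d$, $1/\varepsilon$ and the logarithm of the radius ratio. Use Option I.
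2. Blum et al. (1998) give an SQ algorithm that learns halfspaces on $\{0,1\}^d$ to error $\varepsilon$ under every input distribution, with $T$, $1/\tau$ and time all $\mathrm{poly}(d,1/\varepsilon)$. We allow any predictor as the model. A deletion of a cluster's distribution is labeled by the same halfspace. Use Option II.
3. Query the entries of $zz^\top$ with tolerance $\varepsilon/(2d^2)$, and output the top eigenspace of the estimate. The matrix error is at most $\varepsilon/(2d)$ in operator norm, so every projection's loss is estimated within $\varepsilon/2$. Use Option I. ∎

**Proof of Corollary 5.3.** Each of the following events fails with probability at most $\gamma/3$:

- Every cluster contains a served client.
- Every served model is $3\varepsilon$-optimal for its client.
- All $MK'$ empirical losses are within $\varepsilon$ of their means (Hoeffding's inequality).

Part 1 follows, and clients of the same cluster have loss vectors within $2\varepsilon$.

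For clusters $j\ne k$, let $\theta_j,\theta_k$ be served models of those clusters. Then $\theta_k$ is not $7\varepsilon$-optimal for $j$, so $\mathcal L_{\mathcal D_j}(\theta_k)-\mathcal L_{\mathcal D_j}(\theta_j)>4\varepsilon$. The symmetric inequality also holds. Adding them, as in the comparison with *IFCA* by Bhatia et al. (2026), shows that the two population loss vectors differ by more than $4\varepsilon$ at $\theta_j$ or at $\theta_k$. The empirical vectors differ there by more than $2\varepsilon$. ∎

### A.3 Comparison with lower bounds

**Proof of Theorem 4.2.** Let $k=\lfloor K/2\rfloor$, and let the sources be the point masses on $\{1,\dots,k\}\times\{\pm1\}$. A client draws $\sigma$ uniformly from $\{\pm1\}^k$ and has $P(i,y)=(1+8\varepsilon\sigma_iy)/(2k)$. Models are $\theta\in\{\pm1\}^k$, with loss $\mathbf 1[\theta_i\ne y]$. Each coordinate with $\theta_i\ne\sigma_i$ costs $8\varepsilon/k$. Other clients' data are independent of $\sigma$.

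Flipping one coordinate of $\sigma$ changes the law of the $n$ points by KL divergence
$$\frac{8\varepsilon n}{k}\log\frac{1+8\varepsilon}{1-8\varepsilon}\le\frac{256\varepsilon^2n}{k}\le\frac12 .$$
By Pinsker's inequality, the total variation distance is at most $\frac12$. So each coordinate is wrong with probability at least $\frac14$, and the expected excess loss is at least $2\varepsilon$. ∎

**Proof of Theorem 4.3.** Let $|\mathcal X|=N=2^t$. By Sauer's lemma, there are at most $2^{(N+1)^2}$ subsets of $\{\pm1\}^{\mathcal X}$ of the form $\{h:\langle a,h\rangle>\vartheta\}$. A collection of $N(N+1)^2$ uniform functions misses a given subset of measure at least $2^{-t}$ with probability at most $e^{-(N+1)^2}$. So some collection $\mathcal H_0$ of that size meets every subset of this form with measure at least $2^{-t}$.

Draw $h^*$ uniformly and let $\mathcal H=\mathcal H_0\cup\{h^*,-h^*\}$, so that $|\mathcal H|\le8N^3$. The oracle breaks ties by a fixed rule that favors $\mathcal H_0$. Inputs are uniform on $\mathcal X$, and the two clusters are labeled by $h^*$ and $-h^*$.

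Except with probability $s^22^{-t}$, the $s$ training inputs and the test input are distinct. Condition on such inputs, on the training labels, and on the algorithm's random bits. Partition $\mathcal X$ into blocks: one for each client's inputs, and a singleton for every other point. The training labels are independent of the cluster memberships. So on each block, $h^*$ is a known pattern times an independent uniform sign. Let $\sigma$ be the vector of these signs, and write $h^*_\sigma$ for the resulting function.

Run the algorithm with the oracle for $\mathcal H_0$ alone. Its queries and its prediction do not depend on $\sigma$, so its test error is $\frac12$. Fix one query $a$, and let
$$\vartheta=\max_{h\in\mathcal H_0}\langle a,h\rangle,\qquad p=\Pr\big(\langle a,h^*_\sigma\rangle>\vartheta\big).$$
By the choice of $\mathcal H_0$, a uniform $h$ satisfies $\langle a,h\rangle>\vartheta$ with probability less than $2^{-t}$.

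Write $\langle a,h^*_\sigma\rangle=\sum_{l=1}^nA_l(\sigma)$, where $A_l$ collects the $l$-th point of every block that has one. Take independent copies $\sigma^1,\dots,\sigma^n$ and put
$$Z_i=\sum_{l=1}^nA_l(\sigma^{l+i}),$$
with indices modulo $n$. In $Z_i$ every point has its own independent sign, so $Z_i$ has the law of $\langle a,h\rangle$ for uniform $h$. Also $\sum_iZ_i=\sum_i\langle a,h^*_{\sigma^i}\rangle$. With probability $p^n$, every term on the right exceeds $\vartheta$, and then some $Z_i$ does too. Hence $p^n\le n2^{-t}$, which gives $p\le1.5\cdot2^{-t/n}$.

The same bound holds for $-h^*$. So the true oracle changes one of the $q$ answers with probability at most $3q\,2^{-t/n}$, and the theorem follows. ∎

## B Discussion

### B.1 Communication and computation costs

A served client uploads $O(K^2)$ numbers once. Preparation uses fewer than $R$ such clients, a number independent of $T$, and all other participants need only two points. Clients must download and evaluate the dictionary, whose size is polynomial. The polynomials have high degree and we have not optimized them. We report no experiments and make no claim of practical efficiency.

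### B.2 Scope of the model

The proof uses the fact that client distributions are exact mixtures of $K$ sources. This enters through the bound on the potential in Lemma A.2 and the rank of $\Gamma$ in Lemma A.3. Approximately clustered populations and adversarial clients are not covered.
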